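# The Optimal Size of Recurrent Neural Networks for Linear Dynamical Systems with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear systems are usually approximated by smaller linear systems. For impulse responses bounded by $(1+\tau)^{-1-\omega}$, this takes about $\epsilon^{-1/\omega}$ states at worst-case output error $\epsilon$, an effect known as the curse of memory. We determine the corresponding number for recurrent neural networks (RNNs) with ReLU activation and quantized weights. Up to logarithmic factors, it is $\epsilon^{-1/(2\omega)}$ for $\omega\le1/2$ and $\epsilon^{-1/(\omega+1/2)}$ for $\omega\ge1/2$. Nonlinear networks thus outperform all linear realizations on this class of linear systems, at every decay rate. The first expression is the square root of the metric entropy of the class, and the second has a topological origin. We also prove, with no stability assumption, that the curse of memory persists for ReLU networks with arbitrary real weights. Finally, we give an explicit filter for which an RNN is exponentially smaller than every linear time-invariant approximation.

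## 1. Introduction

An RNN stores its entire past input in a hidden state of fixed dimension. A basic question is how large the network must be to reproduce a given dynamical system. Hutter, Gül, and Bölcskei [1] showed that RNNs realize linear systems, and that they encode linear time-invariant (LTI) systems of exponentially decaying impulse response with a number of bits of the order of the metric entropy. Their LTI networks use the activation function only to imitate a linear recursion, and they leave open how minimal RNN realizations relate to minimal linear ones.

This question matters most when memory is long. For impulse responses decaying like $\tau^{-1-\omega}$, Li, Han, E, and Li [2] obtained continuous-time linear RNNs with $O(\epsilon^{-1/\omega})$ neurons. They called the exponential growth in $1/\omega$ the *curse of memory* and left lower bounds open. Wang, Li, and Li [3] asked whether nonlinear activation functions change the picture.

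Our first main result gives the optimal number of neurons for the class of all impulse responses bounded by $(1+\tau)^{-1-\omega}$. With weights of $O(\log(1/\epsilon))$ bits, this number is $\epsilon^{-\gamma(\omega)}$ up to logarithmic factors, where

$$\gamma(\omega):=\max\Big\{\frac1{2\omega},\ \frac1{\omega+1/2}\Big\}.\tag{1}$$

The lower bound holds for every continuous activation function. Linear recurrences need the strictly larger exponent $1/\omega$, even with a nonlinear readout. Our networks gain by replacing each block of input samples with a much shorter surrogate that has nearly the same effect on all future outputs. They compute the surrogate by solving a convex program in real time.

The second main result concerns weights of unlimited precision. Here metric entropy alone gives no lower bound, because one real weight can store the whole impulse response and the network has time to read it out. We nevertheless prove that order $\epsilon^{-1/(4\omega)}$ neurons are necessary. The reason is that the network must compress its input within short time windows, during which it can exploit only part of what its weights contain.

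The third main result shows that the gain can be exponential for individual systems. At fixed accuracy, a chirp filter of length $D$ is approximated by an RNN of total size polylogarithmic in $D$, whereas linear recurrences need order $\sqrt D$ states.

All results concern representation, not training. The class lower bounds are worst-case statements, and particular smooth impulse responses can be much easier to approximate.

Among earlier results, the inverse theorem of [3] is closest to our lower bounds. It shows that targets approximable by tanh or hardtanh RNNs, stably under weight perturbations of fixed size, have exponentially decaying memory. It does not bound network size, and our networks are not stable in that sense. Song [4] studies the cost of long memory under stationary forecast risk. Pan, Hutter, and Bölcskei [5] extend the description-length theory of [1] to nonlinear systems. Andersson and Yehudayoff [6] show that *exact* streaming convolution needs memory proportional to the degree of the transfer function, so a nonzero error is essential to our savings.

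Square-root laws are known for the simulation of finite automata by threshold networks [7, 8] and for deep feedforward approximation [9]. They do not apply here, since a filter of length $D$ has a $D$-dimensional continuum of states. Techniques borrowed from other work are credited where they are used.

**Outline of the paper.** The rest of this section fixes the setting. Section 2 constructs the networks, and Section 3 proves their optimality. Section 4 treats arbitrary real weights. Section 5 makes the comparison with linear realizations. The appendices contain a simulation lemma and the external results we use.

**Notation.** Signals and impulse responses vanish at negative times. We write $\rho(z)=\max\{z,0\}$, and $\operatorname{clip}$ is the coordinatewise projection onto $[-1,1]$. A *$B$-bit number* is an integer multiple of $2^{-B}$ of modulus at most $2^B$, where $B\ge1$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend at most on $\omega$ and may change between occurrences.

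### 1.1. Recurrent Neural Networks

We use the Elman form, in which the number of neurons equals the state dimension.

**Definition 1.1 (Recurrent neural network).** An RNN with $n$ neurons maps $x[\cdot]$ to $\hat y[\cdot]$ through

$$h[t]=\rho\big(Ah[t-1]+u\,x[t]+b\big),\qquad \hat y[t]=v^Th[t]+b_0,\qquad h[-1]=0.$$

Its weights are the entries of $A\in\mathbb R^{n\times n}$, $u,b,v\in\mathbb R^n$, and $b_0\in\mathbb R$. A *linear recurrence of order $n$* has instead $h[t]=Ah[t-1]+ux[t]$, with $\hat y[t]$ an arbitrary function of $t$ and $h[t]$.

As in [1], quantization refers to the weights, and states are real.

### 1.2. Linear Systems with Long Memory

An impulse response $k$ defines the system $y[t]=\sum_{\tau\ge0}k[\tau]x[t-\tau]$. The *error* of a model is

$$\sup_{\|x\|_\infty\le1}\ \sup_{t\ge0}\ |y[t]-\hat y[t]|.$$

This is the criterion of [2, 5]. Between two LTI systems it equals the $\ell_1$-distance of the impulse responses, which dominates the $\mathcal H^\infty$-distance used in [1]. For $\omega>0$, let

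$$\mathcal C_\omega:=\{k:\ |k[\tau]|\le(1+\tau)^{-1-\omega}\ \text{for all }\tau\ge0\}.$$

Statements about $\mathcal C_\omega$ are made for all sufficiently small $\epsilon>0$.

## 2. Approximation of Long Convolutions by Small RNNs

We first show that an RNN can run a program whose elementary step is a deep network. A feedforward network of depth $\Delta$ and size $S$ is a composition of $\Delta$ ReLU layers with at most $S$ neurons and at most $S$ nonzero weights in total. Real numbers pass through a layer, and leave the last one, in the form $z=\rho(z)-\rho(-z)$.

**Lemma 2.1 (RNNs can iterate deep networks).** Let $\Psi$ have depth $\Delta$, size $S$, and $B$-bit weights. Let $\beta[t]$ be an $L$-periodic sequence of binary vectors of length at most $S$. There is an RNN whose output obeys

$$(s[t+\Delta],\hat y[t+\Delta])=\Psi\big(s[t],\,x[t-L],\dots,x[t-1],\,\beta[t]\big),\qquad t\ge1,\tag{2}$$

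with $s[t]=0$ and $\hat y[t]=0$ for $t\le\Delta$. It can be chosen either with $O(S+L)$ neurons and $B$-bit weights, or with $O(S+L)$ nonzero real weights.

*Proof.* A shift register of $2L$ neurons stores the recent inputs. Include all neurons of $\Psi$. Each layer reads the preceding layer at the preceding time, and the last layer feeds both the first layer and two output neurons. Supply the biases through a chain $o_0[t]=\rho(1)$, $o_i[t]=\rho(o_{i-1}[t-1])$, with layer $i$ reading $o_{i-1}[t-1]$. Layer $i$ is then zero before time $i$, and at time $t+i-1$ it takes part in the evaluation begun at time $t\ge1$.

It remains to make $\beta[t+1]$ available at time $t$. For the first version, use the periodic counter of [1]: put $q_0:=1-\sum_{i=1}^{L-1}q_i$ and $q_i[t]=\rho(q_{i-1}[t-1])$ for $1\le i<L$. Then $q_i[t-1]$ indicates whether $t\equiv i \pmod L$. Hence $\beta[t+1]$ is an affine function of these neurons with coefficients in $\{0,\pm1\}$.

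For the second version, use the Cantor encoding of [10]. For one coordinate of $\beta$, put $r_t=\sum_{i\ge1}2\beta[t+i]4^{-i}$. As $4r_t\in[0,2/3]\cup[2,8/3]$,

$$\beta[t+1]=\rho(4r_t-1)-\rho(4r_t-2),\qquad r_{t+1}=\rho(4r_t)-2\beta[t+1].$$

This takes three neurons per coordinate. The initial value enters through the term $r_0(1-o_0[t-1])$. ∎

Recursion (2) consists of $\Delta$ independent *threads*, one for each residue of $t$ modulo $\Delta$. Each thread performs one *update* every $\Delta$ time steps.

We build $\Psi$ from the following parts.

- Maxima and clipping are computed exactly. So is selection by a bit $\beta$, since $\beta z=\rho(z-R(1-\beta))-\rho(-z-R(1-\beta))$ for $|z|\le R$.
- Two numbers in $[-R,R]$ can be multiplied to within $\eta$ with size, depth, and bit length $O(\log(R/\eta))$ [11].
- Let $L\le D$. Two vectors of length at most $2L$, with entries bounded by a fixed power of $D$, can be convolved to within any fixed negative power of $D$. This takes size $O(L\log D)$, and depth and bit length $O(\log D)$: use fast Fourier transforms with rounded coefficients and $O(L)$ multiplications.

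The next lemma shows that short surrogates exist. It is an instance of the sampling method for zonotopes [12, 13].

**Lemma 2.2 (A few fixed positions can imitate every input).** Let $a_0,\dots,a_{L-1}\in[-1,1]^N$, and let $M\ge32\delta^{-2}\log(2N)$ divide $L$. There is a set $T$ of $M$ indices such that every $\xi\in[-1,1]^L$ admits a $z\in[-1,1]^T$ with

$$\Big\|\frac1M\sum_{i\in T}z_ia_i-\frac1L\sum_{i=0}^{L-1}\xi_ia_i\Big\|_\infty\le\delta.$$

*Proof.* Split the indices into $M$ equal groups. Form $T$ by drawing one index uniformly and independently from each group. With independent random signs $\sigma_i$, symmetrization and contraction (Theorem B.1) give

$$\mathbb E\sup_{\|\lambda\|_1\le1}\Big|\frac1L\sum_i|\langle\lambda,a_i\rangle|-\frac1M\sum_{i\in T}|\langle\lambda,a_i\rangle|\Big|
\le\frac4M\,\mathbb E\Big\|\sum_{i\in T}\sigma_ia_i\Big\|_\infty
\le4\sqrt{\frac{2\log(2N)}M}\le\delta.$$

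Fix a $T$ for which the supremum is at most $\delta$. The two averages are the support functions of the convex sets $\{L^{-1}\sum\xi_ia_i\}$ and $\{M^{-1}\sum_{i\in T}z_ia_i\}$. The first set is therefore contained in the sum of the second and $[-\delta,\delta]^N$. ∎

We now treat one dyadic range of lags.

**Lemma 2.3 (RNNs can convolve with about $\sqrt D$ neurons).** Let $D\ge2$ be a power of two and $0<\delta\le1$. Let $k$ be supported in $[D,2D)$ with $|k[\tau]|\le1/D$. There is an RNN with error $O(\delta)$ that has

$$O\big(\delta^{-1}\sqrt D\,\log^{3/2}D\big)$$

neurons and $O(\log(D/\delta))$-bit weights. Alternatively, the same bound can be imposed on the number of nonzero real weights.

*Proof.* **Parameters.** We may assume that $\delta$ is a power of two. Round $Dk$ toward zero to a sequence $\kappa$ with values in $\delta\mathbb Z$. This costs error at most $\delta$.

Choose powers of two $M=O(\delta^{-2}\log D)$ and $\Delta=O(\log D)$, with $M\ge32\delta^{-2}\log(4D)$ and with $\Delta$ at least the depth of the network constructed below. Let $L$ be the least power of two such that

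$$L^2\ge\max\{DM,\ 4\Delta D\delta^{-2}\}.\tag{3}$$

Thus $L=O(\delta^{-1}\sqrt{D\log D})$. If $L>D/4$, a shift register proves the lemma. Otherwise $M,\Delta\le L\le D/4$ and $\delta\ge D^{-1/2}$.

**Surrogates.** Apply Lemma 2.2 to $a_i=(\kappa[j-i])_{D\le j<2D+L}$. For a block of inputs $\xi\in[-1,1]^L$, put

$$r_j(z):=\frac1M\sum_{i\in T}z_i\kappa[j-i]-\frac1L\sum_{i=0}^{L-1}\xi_i\kappa[j-i],\qquad f(z):=\max_j|r_j(z)|.$$

Here $j$ ranges over $[D,2D+L)$, outside of which $r_j$ vanishes. There is a $z^*\in[-1,1]^T$ with $f(z^*)\le\delta$.

We find a comparably good point by a continuous variant of the projected subgradient method. Start from $z=0$. In each iteration, compute numbers $\tilde r_j$ within $\delta$ of $r_j(z)$, and set

$$\mu=\max_j|\tilde r_j|,\qquad p_j^\pm=\rho(\pm\tilde r_j-\mu+\delta),$$

$$Z=\sum_j(p_j^++p_j^-),\qquad g_i=\sum_j(p_j^+-p_j^-)\kappa[j-i]\quad(i\in T).$$

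Note that $\delta\le Z\le4D\delta$ and $\|g/Z\|_\infty\le1$. Then update

$$z^+=\operatorname{clip}(z-\delta d),\qquad\text{where }\|d-g/Z\|_\infty\le\delta.\tag{4}$$

For the analysis, use the inner product $\langle z,z'\rangle=M^{-1}\sum_{i\in T}z_iz_i'$ and its norm. If $p_j^\pm>0$, then $\pm r_j(z)\ge f(z)-3\delta$. Hence

$$\langle g/Z,z-z^*\rangle\ge f(z)-4\delta,\qquad \langle d,z-z^*\rangle\ge f(z)-6\delta.$$

Clipping does not increase the distance to $z^*$, and $\|d\|\le2$. Therefore

$$\|z^+-z^*\|^2\le\|z-z^*\|^2-2\delta\big(f(z)-6\delta\big)+4\delta^2.$$

Sum over $\delta^{-2}$ iterations and use $\|z^*\|\le1$. By convexity, the average $\bar z$ of the points at which these iterations begin satisfies

$$f(\bar z)\le9\delta.\tag{5}$$

We call $\bar z$ the surrogate of $\xi$.

**The program.** Fix a thread, and let $t_0$ run over its first update time plus the nonnegative multiples of $L$. Its state consists of $\xi,z,\bar z,\mu,Z,g$ and a list of $Q=2D/L$ surrogates. By (3), these are $O(L)$ numbers.

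At time $t_0$, the thread adds $\bar z$ to the list and drops the oldest entry. It loads $\xi=(x[t_0-L],\dots,x[t_0-1])$ and resets $z,\bar z,\mu,Z,g$ to zero. In the following updates it runs the iteration above.

To do so, split the range of $j$ into $D/L+1$ chunks of length $L$. On one chunk, the numbers $r_j(z)$ are part of the convolution of a vector of length $L$ with $2L-1$ consecutive values of $\kappa$. The contribution of the chunk to $g$ is another such convolution, with those values reversed. Each iteration has three stages.

1. Sweep through the chunks, one per update, and accumulate $\mu$.
2. Sweep again, recompute the same $\tilde r_j$, and accumulate $Z$ and $g$.
3. In one update, add $\delta^2z$ to $\bar z$, perform (4), and reset $\mu,Z,g$.

In stage 3, $1/Z$ is obtained to relative accuracy $\delta/2$ by piecewise linear interpolation, with $O(1/\delta)$ knots per dyadic interval and rounded slopes. This takes $O(\delta^{-1}\log D)$ neurons.

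The number of updates needed for one block is at most

$$1+\delta^{-2}(2D/L+3)\le4\delta^{-2}D/L\le L/\Delta.$$

The computation therefore finishes before time $t_0+L$, and the thread idles in any remaining updates.

**The output.** After the update at $t_0$, the $q$-th list entry $z^{(q)}$ is the surrogate of the block starting at $t_0-(q+1)L$. The initial zero entries are exact, because their blocks lie at negative times. Every update at a time $t\in[t_0,t_0+L)$ also outputs, to within $\delta$,

$$\frac{L}{DM}\sum_{q=1}^Q\sum_{i\in T}z_i^{(q)}\,\kappa\big[t+\Delta-t_0+(q+1)L-i\big].\tag{6}$$

The listed blocks cover $[t_0-2D-L,\,t_0-L)$. Since $D\ge4L$, this interval contains all inputs that affect $y[t+\Delta]$. By (5), the error is at most $Q(L/D)\,9\delta+2\delta=20\delta$. The zero outputs at times $t\le\Delta<D$ are exact.

**Size.** An update involves a bounded number of convolutions and $O(L)$ further operations, including the $QM\le2L$ products in (6). All numbers are bounded by a fixed power of $D$. The instruction to be executed and the $O(L)$ values of $\kappa$ that it needs depend only on $t$ modulo $L$. We supply them as $O(L\log D)$ bits $\beta[t]$. One network $\Psi$ of size $O(L\log D)$, with depth and bit length $O(\log D)$, thus performs all updates. Pad it to depth $\Delta$ and apply Lemma 2.1. ∎

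Summing over dyadic ranges gives the upper half of the first main result.

**Theorem 2.1 (RNNs attain the exponent $\gamma(\omega)$).** Every $k\in\mathcal C_\omega$ is approximated with error at most $\epsilon$ by an RNN with

$$O\big(\epsilon^{-\gamma(\omega)}\log^C(1/\epsilon)\big)$$

neurons and $O(\log(1/\epsilon))$-bit weights. It is also approximated with this error by an RNN with that many nonzero real weights.

*Proof.* Let $D_0$ be the least power of two with $D_0\ge\epsilon^{-1/(\omega+1/2)}$. Implement the lags below $D_0$, with error $\epsilon$, by a shift register with rounded coefficients.

For each power of two $D$ with $D_0\le D\le\epsilon^{-1/\omega}$, divide the restriction of $k$ to $[D,2D)$ by the power of two in $[D^{-\omega},2D^{-\omega})$. Apply Lemma 2.3 with $\delta=\epsilon D^\omega$ and scale the output back. The error is $O(\epsilon)$, and the size is

$$O\big(\epsilon^{-1}D^{1/2-\omega}\log^{3/2}(1/\epsilon)\big).$$

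The factor $\epsilon^{-1}D^{1/2-\omega}$ is monotone in $D$. At $D=\epsilon^{-1/(\omega+1/2)}$ it equals $\epsilon^{-1/(\omega+1/2)}$, and at $D=\epsilon^{-1/\omega}$ it equals $\epsilon^{-1/(2\omega)}$. It is thus at most $\epsilon^{-\gamma(\omega)}$.

The remaining lags exceed $\epsilon^{-1/\omega}$ and contribute at most $\epsilon/\omega$. Running the $O(\log(1/\epsilon))$ networks in parallel and adding their outputs gives error $O(\epsilon\log(1/\epsilon))$. Replace $\epsilon$ by $c\epsilon/\log(1/\epsilon)$ to finish. ∎

## 3. Metric Entropy and Topological Limits

The two terms in (1) come from different obstructions. The weights must describe the system, and the state must describe the past input. We begin with the weights.

**Lemma 3.1 (Metric entropy bound).** If a finite family of models approximates every $k\in\mathcal C_\omega$ with error at most $\epsilon$, then the logarithm of its cardinality is at least $c\epsilon^{-1/\omega}$.

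*Proof.* Let $D=\lfloor(4\epsilon)^{-1/\omega}\rfloor$. By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of $\{\pm1\}^D$. There are hence at least $e^{D/8}$ sign vectors with pairwise Hamming distance greater than $D/4$. Multiplied by $D^{-1-\omega}$, they belong to $\mathcal C_\omega$ and have pairwise $\ell_1$-distance greater than $D^{-\omega}/2\ge2\epsilon$. No model approximates two of them. ∎

A real state can hold arbitrarily many bits, so the second obstruction has to come from continuity. For $\Phi\subseteq[-1,1]^L$, define the set of *narrow directions*

$$X(\Phi):=\{\sigma\in\{\pm1\}^L:\ \langle\sigma,\xi-\xi'\rangle<L/2\ \text{ for all }\xi,\xi'\in\Phi\},$$

where the inner product is again the standard one.

**Lemma 3.2 (Some fiber is wide in almost all directions).** Let $L=128(n+10)$, and let $\varphi:[-1,1]^L\to\mathbb R^n$ be continuous. Some nonempty fiber $\Phi=\varphi^{-1}(h)$ satisfies

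$$2^{-L}|X(\Phi)|\le3e^{-L/128}.\tag{7}$$

*Proof.* Put $r=\sqrt L/8$. Since $r^2\ge2n$, the ball of radius $r$ in $\mathbb R^n$ has Gaussian measure at least $1/2$. By Gromov's waist theorem (Theorem B.2), some fiber of $\varphi\circ\operatorname{clip}$ has an $r$-neighborhood of Gaussian measure at least $1/2$. By Gaussian isoperimetry, its $2r$-neighborhood has measure at least $1-e^{-L/128}$. Let $\Phi$ be the fiber of $\varphi$ over the same point.

Let $G$ be a standard Gaussian vector in $\mathbb R^L$. Clipping is $1$-Lipschitz. With probability at least $1-2e^{-L/128}$, there are therefore $\xi,\xi'\in\Phi$ within Euclidean distance $\sqrt L/4$ of $\operatorname{clip}(G)$ and $-\operatorname{clip}(G)$, respectively.

Moreover, $\mathbb E\min\{|G_i|,1\}>5/8$. Hoeffding's inequality gives $\|\operatorname{clip}(G)\|_1\ge L/2$ with probability at least $1-e^{-L/32}$. On the intersection of these events,

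$$\langle\operatorname{sign}G,\ \xi-\xi'\rangle\ge2\|\operatorname{clip}(G)\|_1-L/2\ge L/2.$$

As $\operatorname{sign}G$ is uniform on $\{\pm1\}^L$, this proves (7). ∎

**Lemma 3.3 (State dimension bound).** For every $n$ there is a $k\in\mathcal C_\omega$ on which every RNN with $n$ neurons has error at least $cn^{-\omega-1/2}$. This holds for arbitrary real weights and every continuous activation function.

*Proof.* Let $L=128(n+10)$ and $a=(4L)^{-1-\omega}$. Set $k[\tau]=a\cos(\pi\tau^2/L)$ on $[0,2L)$, $k[\tau]=a\sin(\pi\tau^2/L)$ on $[2L,4L)$, and $k[\tau]=0$ elsewhere.

The state $h[L-1]$ is a continuous function of the first $L$ inputs. By Lemma 3.2 and the Cauchy–Schwarz inequality, two blocks $\xi,\xi'$ with $\|\xi-\xi'\|_2\ge\sqrt L/2$ lead to the same state. Continue both with zeros. The RNN outputs agree from time $L$ on.

Since $L$ is even, $e^{i\pi\tau^2/L}$ has period $L$. For $0\le j<L$, the differences of the true outputs at times $L+j$ and $3L+j$ are thus the real and imaginary parts of

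$$a\sum_{s=0}^{L-1}e^{i\pi(j-s)^2/L}(\xi_s-\xi_s').$$

The matrix $(e^{i\pi(j-s)^2/L})_{j,s}$ is the Fourier matrix up to unimodular row and column factors, so it is $\sqrt L$ times a unitary matrix. The squares of the $2L$ differences hence sum to at least $a^2L^2/4$. One difference has modulus at least $a\sqrt{L/8}$, and the error is at least half of this. ∎

Together, these bounds match Theorem 2.1.

**Theorem 3.1 (The exponent $\gamma(\omega)$ is optimal).** Fix any continuous activation function. If every $k\in\mathcal C_\omega$ is approximated with error at most $\epsilon$ by an RNN with $n$ neurons and $B$-bit weights, then

$$n\ge c\max\big\{B^{-1/2}\epsilon^{-1/(2\omega)},\ \epsilon^{-1/(\omega+1/2)}\big\}.$$

The second bound also holds for arbitrary real weights.

*Proof.* There are $2^{O(n^2B)}$ such networks, so Lemma 3.1 gives the first bound. The second follows from Lemma 3.3. ∎

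For $\omega\le1/2$, the plain list of all weights of the quantized network in Theorem 2.1 has $O(\epsilon^{-1/\omega}\log^C(1/\epsilon))$ bits. Up to logarithmic factors, this network is therefore optimal both in its number of neurons and in its description length. For $\omega\ge1/2$, it remains optimal in its number of neurons among networks of unlimited precision.

## 4. The Curse of Memory at Infinite Precision

The bound of Lemma 3.3 never exceeds order $\epsilon^{-2}$, however small $\omega$ is. It leaves open whether real weights remove the curse of memory. We show that they do not.

By Lemma 3.2, every $O(n)$ time steps the network can be made to confuse inputs that differ substantially in almost all directions. To remain accurate, it must make many segments of the impulse response narrow directions. A short stretch of its computation cannot produce enough different sets of narrow directions to do this for a random impulse response.

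**Lemma 4.1 (Few sets of narrow directions).** Let $W\ge n$ and $L=128(n+10)$. For an RNN and states $h,h'\in\mathbb R^n$, let $\Phi$ be the set of blocks in $[-1,1]^L$ that drive $h$ to $h'$. As $h,h'$ and the RNN vary, subject to having $n$ neurons and at most $W$ nonzero weights, at most $2^{CWn^2}$ sets $X(\Phi)$ occur.

*Proof.* There are $2^{O(Wn)}$ choices for the positions of the nonzero weights. Fix one, and let $\theta$ collect the weights together with $h$ and $h'$. It has at most $3W$ coordinates.

The condition $\sigma\notin X(\Phi)$ says that two blocks $\xi,\xi'$ in the cube both drive $h$ to $h'$ and satisfy $\langle\sigma,\xi-\xi'\rangle\ge L/2$. For each neuron, time step, and block, prescribe whether the argument of $\rho$ is nonnegative or nonpositive. There are $2^{2nL}$ prescriptions. Under each one, the condition becomes a system of $O(nL)$ non-strict linear inequalities in the $2L$ unknowns $(\xi,\xi')$. Its coefficients are polynomials in $\theta$ of degree at most $L+1$.

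The solution set is a bounded polyhedron, so it is nonempty exactly when it has a vertex. By Cramer's rule, this is determined by the signs of the minors of the augmented coefficient matrix. There are $2^{O(nL)}$ minors, each of degree $O(L^2)$ in $\theta$.

Taking all prescriptions and all $\sigma$ together, $X(\Phi)$ is determined by the signs of $2^{O(nL)}$ polynomials of degree $O(L^2)$ in at most $3W$ variables. Warren's bound (Theorem B.3) leaves $2^{O(WnL)}$ possibilities. ∎

**Theorem 4.1 (Real weights do not remove the curse of memory).** There is an absolute constant $c_0>0$ with the following property. If $n\le W$ and $Wn^2\le c_0D$, then there is a $k\in\{\pm1\}^D$ on which every RNN with $n$ neurons and at most $W$ nonzero real weights has error greater than $D/32$.

Consequently, approximating all of $\mathcal C_\omega$ with error $\epsilon$ requires, in the worst case, at least $c\epsilon^{-1/(4\omega)}$ neurons and at least $c\epsilon^{-1/(3\omega)}$ nonzero weights.

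*Proof.* Let $L=128(n+10)$ and $P=\lfloor D/(2L)\rfloor$. For small $c_0$ we have $P\ge1$, and hence $PL\ge D/4$. Draw $k$ uniformly at random. The segments

$$\sigma^{(q)}:=(k[qL-i])_{0\le i<L},\qquad 1\le q<2P,$$

are independent and uniform on $\{\pm1\}^L$. A fixed set of density at most $3e^{-L/128}$ contains $\sigma^{(q)}$ for at least $P/2$ values of $q$ with probability at most

$$2^{2P}\big(3e^{-L/128}\big)^{P/2}\le e^{-PL/512}\le e^{-D/2048}.$$

By Lemma 4.1 and a union bound, for small $c_0$ we can fix a $k$ with the following property:

> (∗) Every set $X(\Phi)$ from Lemma 4.1 that satisfies (7) contains $\sigma^{(q)}$ for fewer than $P/2$ values of $q$.

Now take any RNN of the stated size. Put $h_0=0$. For $p=0,\dots,P-1$, use Lemma 3.2 to choose $h_{p+1}$ such that the set $\Phi_p$ of blocks driving $h_p$ to $h_{p+1}$ is nonempty and satisfies (7). All inputs in $\Phi_0\times\dots\times\Phi_{P-1}$ lead to the state $h_P$. When continued with zeros, they give the same RNN output from time $PL$ on.

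For $0\le j<P$, block $p$ contributes its inner product with $\sigma^{(P+j-p)}$ to the true output at time $(P+j)L$. By (∗), for each $p$ more than half of the indices $j$ satisfy $\sigma^{(P+j-p)}\notin X(\Phi_p)$. For some $j$, therefore, more than half of the indices $p$ do.

For these $p$, choose two elements of $\Phi_p$ whose contributions differ by at least $L/2$, always in the same order. For the other $p$, use the same element twice. The two resulting inputs have true outputs differing by more than $PL/4\ge D/16$ at time $(P+j)L$. On one of them, the error exceeds $D/32$.

For the last claim, take $D=\lfloor(32\epsilon)^{-1/\omega}\rfloor$ and multiply $k$ by $D^{-1-\omega}$. An RNN with $n$ neurons has at most $5n^2$ weights, which gives $n^4\ge cD$. An RNN with $W$ nonzero weights has at most $W$ neurons once those without outgoing weights are deleted, which gives $W^3\ge cD$. ∎

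The proof applies to every continuous piecewise linear activation function with a fixed number of pieces, including hardtanh.

## 5. Comparison with Linear Realizations

A shift register approximates $\mathcal C_\omega$ with $O(\epsilon^{-1/\omega})$ states. To show that linear recurrences cannot do much better, we first remove the nonlinear readout by a standard duality argument from optimal recovery.

**Lemma 5.1 (A nonlinear readout does not help).** If a linear recurrence approximates $k$ with error at most $\epsilon$, then for every $D$ there is a sequence $\kappa[\tau]=v^TA^\tau u$ with $\sum_{\tau<D}|k[\tau]-\kappa[\tau]|\le\epsilon$.

*Proof.* Let $V\subseteq\mathbb R^D$ be the space of these sequences. If $\xi\in[-1,1]^D$ is orthogonal to $V$, both inputs $x[D-1-\tau]=\pm\xi_\tau$ lead to $h[D-1]=0$. Hence $|\sum_{\tau<D}k[\tau]\xi_\tau|\le\epsilon$. The claim follows from the duality of $\ell_1$ and $\ell_\infty$. ∎

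**Theorem 5.1 (Linear recurrences need the exponent $1/\omega$).** If every $k\in\mathcal C_\omega$ is approximated with error at most $\epsilon$ by a linear recurrence of order $n$, then $n\ge c\epsilon^{-1/\omega}/\log(1/\epsilon)$.

*Proof.* Let $D=\lfloor(4\epsilon)^{-1/\omega}\rfloor$. By the Cayley–Hamilton theorem, $\kappa[0],\dots,\kappa[D-1]$ are polynomials of degree at most $D$ in $n$ initial values and $n$ recurrence coefficients. By Theorem B.3, they have at most $(8eD^2)^{2n}$ sign patterns.

Apply Lemma 5.1 to the elements of $D^{-1-\omega}\{\pm1\}^D$. Every sign vector must agree with one of these patterns in at least $3D/4$ positions. One pattern serves at most a fraction $e^{-D/8}$ of the sign vectors. Thus $2n\log(8eD^2)\ge D/8$. ∎

For structured systems the gap can be much larger. Our example is the chirp filter

$$k_D[\tau]:=\frac1D\cos\frac{\pi\tau^2}D\quad(0\le\tau<D),\qquad k_D[\tau]:=0\quad(\tau\ge D),$$

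where $D\ge4$ is a power of two.

**Theorem 5.2 (RNNs can be exponentially smaller than linear realizations).**

(i) Every linear recurrence that approximates $k_D$ with error at most $1/10$ has order at least $\sqrt D/320-1/16$.

(ii) For $0<\epsilon<1/2$, some RNN approximates $k_D$ with error at most $\epsilon$, with both the number of neurons and the bit length of the weights at most $(\epsilon^{-1}\log D)^C$.

*Proof of (i).* Let $N=D/4$, and take $\kappa$ from Lemma 5.1, so that $\sum_{\tau<D}|\kappa[\tau]|\le2$. The space $V$ of sequences $v^TA^\tau u$ has dimension at most $n$ and is invariant under left shifts. We first derive a pointwise bound, by an argument familiar from Nikolskii-type inequalities for exponential sums.

Restrict $V$ to $[0,N)$ and take an Auerbach basis $(e_i)$ for the $\ell_1$-norm. The basis vectors and coordinate functionals then have norm one. Some $j_0<N$ satisfies $\sum_i|e_i[j_0]|\le n/N$, so

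$$|f[j_0]|\le\frac nN\sum_{j<N}|f[j]|\qquad\text{for all }f\in V.$$

Applying this to shifts of $\kappa$ gives $|\kappa[\tau]|\le2n/N$ for $N\le\tau<3N$.

Consider the Hankel matrices $H=(k_D[N+j+l])$ and $R=(\kappa[N+j+l])$, with $0\le j,l<N$. We have $\operatorname{rank}R\le n$ and $\|R\|_F^2\le N\cdot(2n/N)\cdot2=4n$. The nuclear norm of $R$ is hence at most $2n$.

For $m=1,2$, the matrix $(e^{im\pi(N+j+l)^2/D})_{j,l}$ is a submatrix of the $D$-point Fourier matrix up to unimodular row and column factors. Its operator norm is at most $\sqrt D$. The case $m=1$ gives $\|H\|_{\rm op}\le D^{-1/2}$. The case $m=2$, together with $2\cos^2\vartheta=1+\cos2\vartheta$, gives

$$\|H\|_F^2\ge\frac{N^2-N\sqrt D}{2D^2}=\frac1{32}-\frac1{8\sqrt D}.$$

On the other hand,

$$\|H\|_F^2=\langle H,R\rangle+\langle H,H-R\rangle\le\frac{2n}{\sqrt D}+\frac ND\cdot\frac1{10}.$$

Comparing the two estimates proves (i).

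*Proof of (ii).* Call a quantity *small* if it is at most $(\epsilon^{-1}\log D)^{O(1)}$. If $\epsilon D$ is small, a shift register suffices. We may therefore assume that $\epsilon D$ exceeds $16\Delta$, for the small depth $\Delta$ fixed below. Write $\mathrm e(\vartheta)=e^{2\pi i\vartheta}$ and $\tilde x[s]=\mathrm e(s^2/(2D))\,x[s]$. Then

$$y[t]=\operatorname{Re}\Big(\frac{\mathrm e(t^2/(2D))}D\sum_{t-D<s\le t}\tilde x[s]\,\mathrm e(-ts/D)\Big),\tag{8}$$

and all phases depend only on $s$ and $t$ modulo $D$. We track the large Fourier coefficients of $\tilde x$ along a dyadic tree, in the spirit of [14].

**Sparse spectra.** Let $\delta$ be a power of two of order $\epsilon/\log^2D$, and put $q=\delta^{-2}$. To each dyadic interval $I$ of length $N\le D$, we attach a vector $\alpha_I\in\mathbb C^N$ and the signal $\tilde x_I[s]=\sum_{f<N}\alpha_I(f)\mathrm e(fs/N)$ on $I$.

For a single time $s$, take $\alpha_I=\tilde x[s]$. For a longer interval, *merge* its halves: concatenate their signals, take the normalized Fourier coefficients, and reduce the modulus of each coefficient by $\delta$, stopping at zero. By Parseval's identity and induction, $\alpha_I$ has Euclidean norm at most one and at most $q$ nonzero entries. Call such vectors *admissible*.

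A merge changes each coefficient by at most $\delta$. For every real $\vartheta$, the geometric series gives $\sum_f|\sum_{s\in I}\mathrm e((f/N-\vartheta)s)|\le CN\log N$. Summing over the tree and choosing the constant in $\delta$ suitably, we get

$$\sup_\vartheta\Big|\sum_{s\in I}(\tilde x[s]-\tilde x_I[s])\,\mathrm e(-\vartheta s)\Big|\le C\delta|I|\log^2D\le\frac{\epsilon|I|}4.\tag{9}$$

**Sketches.** A list of frequencies does not depend continuously on the input, so the network stores a linear sketch, of the kind used in [15]. The sketch of $\alpha$ consists of the sums

$$\sum_{f\equiv a\ (\mathrm{mod}\ p)}\alpha(f),\qquad \sum_{f\equiv a\ (\mathrm{mod}\ p)}f\alpha(f),$$

for all residues $a$ and the first $2q\log_2D+1$ primes $p$. Its dimension is small. For admissible $\alpha$ and any $f$, a majority of these primes separate $f$ from all other elements of the support.

Suppose the sketch is known with entrywise error $\eta$. Every $f$ with $|\alpha(f)|\ge10D\eta$ is found by rounding the ratio of the two sums for a separating prime. Form all such ratios to obtain a small list of candidates. Estimate the coefficient of each candidate by the median of its first sums, treating real and imaginary parts separately. This gives a small list that represents $\alpha$ with entrywise error at most $10D\eta$.

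Two such lists can be merged quickly. A frequency $f'$ of one half contributes at most $|\alpha(f')|/(2r)$ to a coefficient at cyclic distance $r$ from $2f'$. For $10D^2\eta\le1$, each list has $\ell_1$-norm at most $\sqrt q+1$. Only frequencies within distance $(\sqrt q+1)/\delta$ of a doubled listed frequency can therefore survive the merge. There is a small number of them, and their coefficients are sums of geometric series.

Merging and sketching are Lipschitz with constant $D^{O(1)}$. From two sketches with error $\eta$, we thus compute the sketch of the merge with error $D^{O(1)}\eta$, in time polynomial in $\epsilon^{-1}$, $\log D$, and $\log(1/\eta)$. Start with $\eta=D^{-C'\log D}$ at the leaves, for a sufficiently large constant $C'$. The error at every level then stays below any prescribed negative power of $D$.

The leaf computation, the merges, and the evaluation of (8) from sketches are therefore given by small Boolean circuits. Lemma A.1 turns them into small feedforward networks with the same guarantees, up to constant factors in $\eta$.

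**The network.** Let $\Lambda$ be the largest power of two with $\Lambda\le\epsilon D/8$, so that $\Lambda\ge\Delta$. We use Lemma 2.1 with $L=\Delta$ and no control bits. By time invariance, each thread may count time from its own first update. It stores $t$ modulo $D$ in binary, one sketch per level, and the sketches of the last $D/\Lambda\le16/\epsilon$ dyadic intervals of length $\Lambda$. The initial zero sketches are exact.

An update at time $t$ computes the sketch of $[t-\Delta,t)$, doing the merges of each level in parallel. It then merges upward as long as $t$ is the endpoint of a longer dyadic interval, up to length $\Lambda$, and stores the result. These choices are exact selections by counter bits. Every merge, whether selected or not, receives approximate sketches of admissible vectors, so all values stay bounded. Finally, the update evaluates (8) at time $t+\Delta$ to within $\epsilon/4$, using the stored intervals of length $\Lambda$ that lie inside the summation range.

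The depth of this network has a small bound independent of $\Delta$. Take $\Delta$ to be a power of two just above that bound, and pad the network to this depth. Its size is then small as well.

At most $3\Lambda$ samples are omitted from (8). By (9), the total error is at most $3\epsilon/8+\epsilon/4+\epsilon/4<\epsilon$. The first $\Delta+1$ outputs are zero and have error at most $(\Delta+1)/D\le\epsilon$. ∎

## 6. Conclusion

In the worst-case amplitude norm, the smallest recurrent approximation of a linear system is in general nonlinear. For polynomially decaying memory, ReLU networks lower the size exponent from $1/\omega$ to $\gamma(\omega)$, and no continuous activation function does better with weights of logarithmic bit length. The exponential dependence on $1/\omega$ remains for ReLU networks even at infinite precision.

Several questions are left open. For $\omega<1/2$ and unrestricted real weights, we have placed the exponent of the number of neurons only between $\max\{1/(4\omega),1/(\omega+1/2)\}$ and $1/(2\omega)$. The logarithmic factors have not been optimized. Extending Theorem 4.1 to smooth activation functions such as tanh requires a substitute for Lemma 4.1. Finally, we do not know whether gradient-based training finds networks that compress their inputs in the way ours do.

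## Appendix A. From Boolean Circuits to ReLU Networks

A continuous map cannot digitize all real inputs correctly. Taking a median over shifted grids, a device related to the one in [16], avoids this difficulty.

**Lemma A.1.** Let $\eta\le1$ be a power of two and $R\ge1$. Suppose a Boolean circuit with $G$ gates maps points of $\eta\mathbb Z^m\cap[-2R,2R]^m$, written in binary, to fixed-point vectors with at most $G$ digits. There is a feedforward network with size and bit length polynomial in $m$, $G$, and $\log(2R/\eta)$ that has the following property. For every $z\in[-R,R]^m$, its output lies in every axis-parallel box containing the circuit's values at all grid points within $\ell_\infty$-distance $\eta$ of $z$.

*Proof.* Let $\lambda$ be the largest power of two with $\lambda\le1/(2m+1)$. The ramp that rises from $0$ to $1$ on $[2^j-\lambda,2^j]$ is a difference of two ReLUs. Successive comparisons and subtractions with such ramps give the binary digits of $\lfloor w\rfloor$, unless the fractional part of $w$ lies in $(1-\lambda,1)$. Negative $w$ are handled by an integer shift.

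For $j=0,\dots,2m$, digitize the numbers $z_i/\eta+j\lambda$ and evaluate a copy of the circuit, realizing its gates by $\min$, $\max$, and $w\mapsto1-w$. Each coordinate $i$ is exceptional for at most one $j$. At least $m+1$ of the $2m+1$ copies therefore evaluate the circuit exactly at a grid point within $\eta$ of $z$. The coordinatewise median of all copies lies in the box, and a sorting network computes it. ∎

## Appendix B. External Results

**Theorem B.1 (Symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12]).** Let $Y_1,\dots,Y_M$ be independent bounded random vectors in $\mathbb R^N$, let $\sigma_i$ be independent uniform signs, and let $K\subset\mathbb R^N$ be bounded. Then

$$\mathbb E\sup_{\lambda\in K}\Big|\sum_i\big(|\langle\lambda,Y_i\rangle|-\mathbb E|\langle\lambda,Y_i\rangle|\big)\Big|\le4\,\mathbb E\sup_{\lambda\in K}\Big|\sum_i\sigma_i\langle\lambda,Y_i\rangle\Big|.$$

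**Theorem B.2 (Gaussian waist theorem [18]; see also [19]).** Let $n\le L$, and let $f:\mathbb R^L\to\mathbb R^n$ be continuous. There is an $h\in\mathbb R^n$ such that, for all $r>0$, the standard Gaussian measure of the Euclidean $r$-neighborhood of $f^{-1}(h)$ is at least the standard Gaussian measure of the centered ball of radius $r$ in $\mathbb R^n$.

**Theorem B.3 (Warren's bound [20]; see [21] for the version with zero signs).** A family of $s$ real polynomials of degree at most $d\ge1$ in $m$ variables takes at most $(8eds)^m$ sign patterns in $\{-1,0,1\}^s$.
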